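# A Cubic Tradeoff between Rounds and Samples for Rank-$k$ Column Subset Selection with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of columns whose span contains a $(1+\epsilon)$-optimal rank-$k$ approximation of an $n_1\times n_2$ matrix, $n_1\le n_2$, when entries must be requested in $r$ batches. The only assumption is that the top-$k$ column space has coherence at most $\mu$. Earlier work in this model contrasts passive with active sampling. We show that an infinite hierarchy lies between the two: every $r$-round algorithm must observe
$$\Omega\Big(n_2k\mu\Big(\log 2k+\frac1{\epsilon r^3}\Big)\Big)$$
entries. We also give an algorithm that attains this bound up to a constant factor and an additive term $n_2\,\mathrm{poly}(k/\epsilon)$ that does not depend on $\mu$. When $\mu\ge\mathrm{poly}(k/\epsilon)$, this determines the sample complexity up to a constant factor for every $r$. In that regime, for fixed $k$, $\Theta(\epsilon^{-1/3})$ rounds are necessary and sufficient to make arbitrary inputs as cheap as exactly low-rank ones.

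## 1 Introduction

Let $M\in\mathbb R^{n_1\times n_2}$ have best rank-$k$ approximation $M_k$. In *rank-$k$ column subset selection* one looks for a small set of columns of $M$, forming a matrix $C$, such that
$$\min_{\operatorname{rank}X\le k}\|M-CX\|_F^2\le(1+\epsilon)\|M-M_k\|_F^2.\tag{1}$$
This is the usual relative-error goal for column-based low-rank approximation (Deshpande and Vempala, 2006; Boutsidis et al., 2014). It implies the same bound for the *selection error* $\|M-CC^\dagger M\|_F^2$, in which the rank is unrestricted.

Wang and Singh (2017) gave the first provable column selection algorithms for partially observed matrices with a coherent row space. Their methods rely on feedback to very different degrees. Leverage score sampling chooses its columns after a single batch of observations, whereas iterative norm sampling uses on the order of $k\log k$ batches. When an entry is the outcome of a laboratory experiment, both the number of entries and the number of batches are costly. We ask how far the number of entries can be reduced with a given number of batches.

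Two difficulties arise.

- **Incoherence limits what can be hidden.** Any part of the matrix that carries much of a top singular vector is found by uniform sampling. A hard instance needs many faint pieces, each revealing only the next, with the last one still affecting the optimum.
- **Exploration is uneven.** Following correlations for $r$ steps and smoothly truncating the singular vectors suggests a gain of $r^2$. The true gain is $r^3$, and the truncation that achieves it has to adapt to the local mass of the matrix.

### 1.1 Assumptions

Let $\mathcal M(k,\mu)$ be the set of matrices having a singular value decomposition whose first $k$ left singular vectors $U$ satisfy $\|U_{(i)}\|^2\le\mu k/n_1$ for every row $i$. This is the assumption of Theorem 3 of Wang and Singh (2017). The row space, the spectrum and the residual $M-M_k$ are arbitrary.

An *$r$-round algorithm* knows $k,\mu,\epsilon$. In each round it requests a set of entries, chosen using its random bits and the answers from earlier rounds. It then outputs column indices, and it need not have read those columns. Its *budget* is the worst-case total number of requests. Passive sampling is the case $r=1$.

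### 1.2 Our contributions

1. **A lower bound for every number of rounds.** Achieving (1) in $r$ rounds requires $\Omega(n_2k\mu/(\epsilon r^3))$ entries, even if a constant fraction of all columns may be selected. Hence constantly many rounds save only a constant factor over passive sampling, and a polynomial saving requires polynomially many rounds.
2. **A matching algorithm.** A breadth-first search from uniformly sampled rows attains the lower bound, with no logarithmic loss, once $\mu$ exceeds a fixed polynomial in $k/\epsilon$. It selects $O(k\log 2k+k/\epsilon)$ columns and also computes the coefficients $X$.

The rank restriction in (1) is needed for our round-dependent lower bound. Section 6 explains this point.

### 1.3 Notations

We assume $n_1\le n_2$. The $i$th row of $A$, viewed as a column vector, is $A_{(i)}$, and $A_h$ is a best rank-$h$ approximation of $A$. The singular values of $M$ are $\sigma_1\ge\sigma_2\ge\cdots$. We put $R=M-M_k$ and $\tau=\|R\|_F^2$. The norm $\|\cdot\|$ is Euclidean or spectral. Projectors are orthogonal, logarithms are natural, and all implied constants are absolute.

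### 1.4 Outline of the paper

Section 2 collects standard tools. Section 3 states the results and Section 4 proves them, with three lemmas deferred to the appendices. Sections 5 and 6 cover related work and the scope of the results.

## 2 Preliminaries

### 2.1 Matrix concentration

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $\Xi$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$.

- If $\mathbb E\Xi\succeq aI$, then $\Xi\succeq\frac a2I$ except with probability $de^{-a/(8b)}$.
- If $\mathbb E\Xi=I$, then $\Xi\preceq2I$ except with probability $de^{-1/(3b)}$.

### 2.2 Sampling and regression

A *sampling matrix* of size $t$ for a distribution $p$ has $t$ independent rows $e_i^\top/\sqrt{tp_i}$ with $i\sim p$. The next lemma is standard (Sarlós, 2006; Drineas et al., 2008).

**Lemma 1.** *Let $Z$ have $d$ orthonormal columns, let $Z^\top E=0$, and suppose $p_i\ge\|Z_{(i)}\|^2/\beta$ for all $i$. If $S$ is a sampling matrix whose size $t$ is at least a sufficiently large constant times $\beta\log2d$, then with probability at least $0.999$,*
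$$\tfrac12I\preceq(SZ)^\top SZ\preceq2I,\qquad\|SE\|_F^2=O(\|E\|_F^2),\qquad\|(SZ)^\dagger SE\|_F^2=O(\beta/t)\|E\|_F^2.$$

*Proof.* The first claim follows from matrix Chernoff. The others follow from it and from Markov's inequality, since $\mathbb E\|SE\|_F^2\le\|E\|_F^2$ and $\mathbb E\|Z^\top S^\top SE\|_F^2\le(\beta/t)\|E\|_F^2$. ∎

Let $P=ZZ^\top$ be a known projector of rank $d$ on $\mathbb R^{n_1}$. Take $p_i=\|Z_{(i)}\|^2/d$ and $E=(I-P)M$. One round that reads $O(d\log2d+d/\xi^2)$ rows gives $F=Z(SZ)^\dagger SM$. It satisfies $F=PF$ and, with probability $0.999$,
$$\|F-PM\|_F\le\xi\|(I-P)M\|_F.$$
We call this *regression onto $P$ with accuracy $\xi$*.

Symmetrically, regression onto a projector $Q$ on $\mathbb R^{n_2}$ reads a set $C$ of columns. It gives $F=FQ$ with columns in the span of $C$ and with $\|F-MQ\|_F\le\xi\|M(I-Q)\|_F$. By Pythagoras, every projector $Q'\preceq Q$ then satisfies
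$$\|M-FQ'\|_F^2\le(1+\xi^2)\|M(I-Q')\|_F^2.\tag{2}$$

These facts give the passive baseline.

**Proposition 1.** *One round that reads $m=O(k\mu(\log2k+1/\epsilon))$ uniform rows suffices to select $O(m\log m+m/\epsilon)$ columns satisfying (1) with probability $0.99$.*

*Proof.* Apply Lemma 1 with $Z=U$, $E=R$ and $\beta=\mu k$. The matrix $U(SU)^\dagger SM=M_k+U(SU)^\dagger SR$ has squared error at most $(1+\epsilon/3)\tau$. Let $Q'$ project onto its row space and $Q$ onto that of $SM$. Output, without reading them, the columns that regression onto $Q$ with $\xi^2=\epsilon/3$ would use. Then (2) gives (1). ∎

## 3 Column subset selection with limited feedback

Table 1 compares the guarantees.

| Result | Rounds | Guarantee | Columns | Entries divided by $n_2$ |
|---|---|---|---|---|
| Wang and Singh, Theorem 3 | $1$ | selection error $9(1+\epsilon)^2\tau$ | $O(k^2/\epsilon^2)$ | $O(k^2\mu/\epsilon^2)$ |
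| Proposition 1 (standard) | $1$ | (1) | $\mathrm{poly}(k\mu/\epsilon)$ | $O(k\mu(\log2k+\frac1\epsilon))$ |
| **Theorem 1** | $r$ | (1) | at most $n_2/16$ | $\Omega(k\mu(\log2k+\frac1{\epsilon r^3}))$ |
| **Theorem 2** | $r\ge111$ | (1), with $X$ computed | $O(k\log2k+k/\epsilon)$ | $O(k\mu(\log2k+\frac1{\epsilon r^3}))+\mathrm{poly}(\frac k\epsilon)$ |

*Table 1: Bounds for $\mathcal M(k,\mu)$ at constant success probability.*

### 3.1 The lower bound

**Theorem 1.** *Let $0<\epsilon<1$, $\mu\ge16$ and $n_2\ge n_1\ge k\mu(\log2k+1/\epsilon)$. Suppose an $r$-round algorithm selects at most $n_2/16$ columns and achieves (1) with probability at least $1/2$ on every $M\in\mathcal M(k,\mu)$. Then its budget is*
$$q=\Omega\Big(n_2k\mu\Big(\log2k+\frac1{\epsilon r^3}\Big)\Big).$$

The first term is the familiar cost of the noiseless problem. The second term is the new one.

For $\mu$ above an absolute constant, the bound also holds for algorithms that output an arbitrary rank-$k$ matrix of squared error at most $(1+\epsilon/3)\tau$ with probability $2/3$. Indeed, by (2), the row space of such a matrix yields $O(k\log2k+k/\epsilon)$ columns satisfying (1) without any further request.

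### 3.2 Breadth-first row sampling

Algorithm 1 first subtracts an estimate of the very large singular components. It then searches a norm-weighted random sample $\mathcal N$ of the remaining rows. The algorithm cannot list $\mathcal N$, because it does not know the row norms. It can, however, find the members of $\mathcal N$ that are correlated with any vector it already knows.

We may assume that $\epsilon$ is below a small absolute constant. Let $c_0$ be a small absolute constant, and set
$$\delta=\frac\epsilon k,\quad\theta=\delta^5,\quad D=\Big\lfloor\min\Big\{\frac{r-15}2,\frac1\epsilon\Big\}\Big\rfloor,\quad\eta=\min\Big\{\frac{c_0}{\log2k},\epsilon D^3\Big\},\quad m=\Big\lceil\frac{k\mu}\eta\Big\rceil.$$

---

**Algorithm 1: Breadth-first row sampling**

1. **Uniform sampling** (1 round). Read $S_0M$, where $S_0$ is a uniform sampling matrix of size $m$. Let $Q_0$ project onto its top $k$ right singular vectors. Independently, draw i.i.d. uniform $\zeta_1,\dots,\zeta_{n_1}\in(0,1)$ and read every row with $\zeta_i\le m/n_1$. Give up if there are more than $1000m$ of these.

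2. **Alternating regression** (10 rounds). Perform ten regressions with accuracy $\delta^{10}$. The first is onto $Q_0$, the second onto the column space of the first result, the third onto the row space of the second result, and so on. Call the last result $\widehat M$. Its rank is at most $k$.

3. **Search** ($2D+2$ rounds). Run one branch for each $h\in\{0,\dots,k-1\}$ with $\sigma_{h+1}(S_0M)>0$, all in parallel. In branch $h$, put
$$A=M-\widehat M_h,\quad a_i=A_{(i)},\quad\gamma=\frac{\delta^{-17}}{\sigma_{h+1}(S_0M)^2},\quad\mathcal N=\{i:\zeta_i\le\gamma\|a_i\|^2\}.$$
Say that row $i$ is *aligned* with a unit vector $x$ if $|\langle a_i,x\rangle|\ge\theta\|a_i\|$. A *probe* of $x$ takes two rounds:

   - Read $t=\lceil\delta^{-53}\rceil$ columns $j_1,\dots,j_t$, drawn independently with probabilities $x_j^2$. Compute $z_i=\frac1t\sum_lA_{ij_l}/x_{j_l}$ for all $i$.
   - Read every row with $\zeta_i\le4\gamma z_i^2/\theta^2$. Return those that lie in $\mathcal N$ and are aligned with $x$.

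   Probe the vectors of an orthonormal basis $\mathcal B$ of the row space of $\widehat M$. Declare the returned rows *reached*, together with the members of $\mathcal N$ having $\zeta_i\le m/n_1$. Then repeat $D$ times: probe $a_i/\|a_i\|$ for every newly reached $i$, and declare the returned rows reached. Discard the branch if it would read more than $\delta^{-75}$ rows and columns, counted with multiplicity.

4. **Column selection** (2 rounds). Let $Q$ project onto the span of the rows of $\widehat M$ and the reached rows of $M$. Regress onto $Q$ with accuracy $\epsilon$ to get $F$. Regress onto the row space of $F_k$ with accuracy $\sqrt\epsilon$. **Output** the columns $C$ and the coefficients $X$ of this last regression.

---

**Theorem 2.** *Let $r\ge111$ and $M\in\mathcal M(k,\mu)$. Algorithm 1, run with $\epsilon$ reduced by a constant factor, uses at most $r$ rounds. It reads*
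$$O\Big(k\mu\Big(\log2k+\frac1{\epsilon r^3}\Big)\Big)$$
*rows in the first round and $O((k/\epsilon)^{78})$ rows and columns afterwards. It returns $O(k\log2k+k/\epsilon)$ columns $C$ and a matrix $X$ of rank at most $k$. With probability at least $0.9$, $\|M-CX\|_F^2\le(1+\epsilon)\tau$.*

We have not optimized the numbers $111$ and $78$.

### 3.3 The tradeoff

**Corollary 1.** *There is an absolute constant $K$ such that the following holds. Let $0<\epsilon<1$, $\mu\ge(Kk/\epsilon)^{78}$ and $n_2\ge n_1\ge\mu^2$. For every $r\ge1$, the least budget with which an $r$-round algorithm achieves (1) on $\mathcal M(k,\mu)$, with probability $2/3$ and at most $n_2/16$ columns, is*
$$\Theta\Big(n_2k\mu\Big(\log2k+\frac1{\epsilon r^3}\Big)\Big).$$

This combines Theorem 1 with Proposition 1 for $r<111$ and with Theorem 2 otherwise. In particular, the number of rounds needed to reach the noiseless budget $O(n_2k\mu\log2k)$ is $\Theta(1+(\epsilon\log2k)^{-1/3})$.

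## 4 Proofs

### 4.1 Proof of Theorem 1

We may assume that the algorithm respects its limits on requests and selected columns whatever answers it receives. Put $b_0=\lceil n_1/(\mu k)\rceil$, so that $1/\epsilon\le b_0\le2n_1/(\mu k)$. Normalized indicators of disjoint sets of size at least $b_0$ satisfy the incoherence condition.

Let $L=r+2$. In Steps 1 and 2 we assume $8\epsilon L^3\le1$. Otherwise $1/(\epsilon r^3)=O(1)$, and Step 3 alone proves the theorem.

*STEP 1: A chain of overlapping columns.* Let $b=\lfloor4\epsilon L^2b_0\rfloor+1$. Then $b\le8\epsilon L^2b_0$ and $Lb\le b_0$. Take disjoint row sets $I_0,I_1,\dots,I_L$ with $|I_0|=b_0$ and $|I_t|=b$ for $t\ge1$. Set $I_{-1}=I_{L+1}=\emptyset$.

For $0\le t\le L+1$, let $c_t$ be the normalized indicator of $I_{t-1}\cup I_t$, and place it in column $j_t$. Add $k-1$ columns of norm $2$, each proportional to the indicator of a further disjoint set of size $b_0$. All remaining columns are zero. The construction uses at most half of the rows and half of the columns.

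**Lemma 2.** *This matrix lies in $\mathcal M(k,\mu)$. Every column set satisfying (1) contains $j_L$ or $j_{L+1}$.*

*Proof.* The supports of the even-indexed $c_t$ partition $I=I_0\cup\dots\cup I_L$, and so do those of the odd-indexed ones. Hence $G=\sum_tc_tc_t^\top$ is a sum of two projectors that both fix $\mathbf 1_I$. Its top eigenvalue is $2$, with eigenvector $\mathbf 1_I$, and its trace is $L+2$. Thus $M\in\mathcal M(k,\mu)$ and $\tau=L$.

Let $x$ be a unit vector in the span of $c_0,\dots,c_{L-1}$. It has a constant value $x_t$ on each $I_t$, and $x_L=0$. Since $|I|\le2b_0$, we have $\max_tx_t^2\ge1/(2b_0)$. By Cauchy–Schwarz,
$$2-x^\top Gx=\sum_{t=1}^L\frac{|I_{t-1}||I_t|}{|I_{t-1}|+|I_t|}(x_{t-1}-x_t)^2\ge\frac b{2L}\max_tx_t^2\ge\frac b{4Lb_0}>\epsilon L.$$

The left side of (1) equals $\|M\|_F^2$ minus the sum of the top $k$ eigenvalues of $MM^\top$ compressed to the span of $C$. If $C$ omits $j_L$ and $j_{L+1}$, at most $k-1$ of these eigenvalues equal $4$ and the rest are below $2-\epsilon L$. The error then exceeds $L+\epsilon L$. ∎

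*STEP 2: Each round reveals one link.* Fix $I_0$, $j_0$, $j_1$ and the $k-1$ extra columns. Choose $I_1,\dots,I_L$ uniformly among disjoint sets of unused rows. Independently choose distinct unused positions $j_2,\dots,j_{L+1}$ uniformly. By averaging, we may fix the algorithm's random bits so that it succeeds with probability at least $1/2$ on this distribution.

Call $(I_t,j_{t+1})$ the $t$th *link*. Let $M^{[t]}$ be $M$ with the rows in $I_{t+1}\cup\dots\cup I_L$ set to zero. It is determined by the first $t$ links.

Consider a modified run in which round $t$ is answered from $M^{[t]}$. Its requests in round $t$ are determined by the first $t-1$ links. Such a request is answered incorrectly only if it lies in $I_l\times\{j_l,j_{l+1}\}$ for some $l>t$. Given the first $t-1$ links, each of these row sets is uniform among at least $n_1/2$ rows. Each of these positions is uniform among at least $n_2/2$ columns, independently of the row sets. So a request is answered incorrectly with probability at most
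$$L\cdot\frac{2b}{n_1}\cdot\frac4{n_2}.$$
If no answer is incorrect, the modified run coincides with the real one.

The output of the modified run is determined by the first $r=L-2$ links. It therefore contains $j_L$ or $j_{L+1}$ with probability at most $2(n_2/16)/(n_2/2)=1/4$. Lemma 2 gives $\frac12\le\frac14+8qLb/(n_1n_2)$, and hence
$$q\ge\frac{n_1n_2}{256\,\epsilon L^3b_0}\ge\frac{n_2k\mu}{512\,\epsilon(r+2)^3}.$$

*STEP 3: The noiseless term.* Return to the randomized algorithm. Let $M'$ have $k-1$ nonzero columns in uniformly random distinct positions, equal to the indicators of uniformly random disjoint sets of size $b_0$. Form $M''$ by adding a $k$th such column. Both matrices lie in $\mathcal M(k,\mu)$; for $M'$, complete $U$ with one more normalized indicator. Both have $\tau=0$, so success means selecting every nonzero column.

Put $q'=16q/n_2$. If $q'>n_1/4$, then $q>n_1n_2/64\ge n_2k\mu\log(2k)/64$ and we are done. Otherwise, condition on $M'$ and the random bits, and consider the run on $M'$. At most $n_2/16$ columns receive more than $q'$ requests, and at most $n_2/16$ are selected. As $k\le n_2/16$, the new position avoids both groups with probability at least $13/15$. Its support then avoids all requests with probability at least $(1-2b_0/n_1)^{q'}\ge e^{-4b_0q'/n_1}$. Thus, with conditional probability at least
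$$p=\tfrac{13}{15}\exp\big(-128q/(n_2k\mu)\big),$$
the run on $M''$ is identical and omits the new column. It follows that $p\le1/2$.

Moreover, the run on $M'$ succeeds with probability at least $1/2$. So with probability at least $p/2$, the new column is the only nonzero column of $M''$ that is omitted. By symmetry the same holds for each of the $k$ columns, and these $k$ failure events are disjoint. Hence $p\le1/k$. The inequality $p\le1/\max\{k,2\}$ gives $q=\Omega(n_2k\mu\log2k)$. ∎

### 4.2 Proof of Theorem 2

The algorithm uses $2D+15\le r$ rounds, and $D\ge48$. The cap in the search gives $\operatorname{rank}Q=O(\delta^{-76})$, from which the stated counts follow. It remains to bound the squared error by $(1+O(\epsilon))\tau$.

The proof uses fewer than thirty random events. Each fails with probability at most $0.001$ when $\epsilon$ is small and the implied constants are large. We assume them as they arise.

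*STEP 1: Removing the large singular values.* The following lemma is proved in Appendix A.

**Lemma 3.** *If the conclusions of Lemma 1 hold for $S_0$ and the ten regressions, then $\|M-\widehat M\|_F^2=O(\tau)$. If also $\tau=1$, there is $h\in\{0,\dots,k\}$ such that $\sigma_j\ge1/\delta$ for $j\le h$, $\sigma_{h+1}\le e/\delta$, and $\|\widehat M_h-M_h\|_F=O(\delta^8)$.*

If $\tau=0$, then $\widehat M=M$ and the last two regressions are exact. Otherwise rescale so that $\tau=1$, and fix this $h$. Our aim is to show:
$$\text{some matrix of rank at most $k$ with rows in the range of $Q$ has squared error }1+O(\epsilon).\tag{3}$$

Let $k'\ge h$ be the number of $j\le k$ with $\sigma_j^2\ge\delta$. Then $\|M-M_{k'}\|_F^2\le1+\epsilon$. If $k'=h$, the matrix $\widehat M_h$ proves (3).

Assume $k'>h$ and consider branch $h$. Condition on $S_0$ and $\widehat M$, which are independent of the $\zeta_i$. Lemma 1 gives
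$$\sigma_{h+1}/\sqrt2\le\sigma_{h+1}(S_0M)\le\|S_0(M-M_h)\|=O(1/\delta).$$
Consequently,
$$\|A\|=O(\delta^{-1}),\qquad\|A\|_F^2=O(\delta^{-3}),\qquad\Omega(\delta^{-15})\le\gamma\le2\delta^{-18}.\tag{4}$$

*STEP 2: The search explores a fixed graph.* Row $i$ belongs to $\mathcal N$ independently with probability $\pi_i=\min\{1,\gamma\|a_i\|^2\}$, so $\mathbb E|\mathcal N|=O(\delta^{-21})$. Join distinct $i,j\in\mathcal N$ by an edge if $|\langle a_i,a_j\rangle|\ge\theta\|a_i\|\|a_j\|$.

Call a row a *root* if it is aligned with a vector of $\mathcal B$. Let the *seed set* $\mathcal S$ consist of the members of $\mathcal N$ that are roots or have $\zeta_i\le m/n_1$. Write $B(\cdot,\ell)$ for the set of vertices within graph distance $\ell$.

Draw the column samples for every possible probe in advance, independently of the $\zeta_i$. In a probe of $x$, the estimate $z_i$ has mean $\langle a_i,x\rangle$ and variance at most $\|a_i\|^2/t$. An aligned member $i$ of $\mathcal N$ is returned whenever $|z_i|\ge\theta\|a_i\|/2$. By Chebyshev's inequality, this fails with probability at most $4/(t\theta^2)$.

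Sum over the probes of $\mathcal B$ and of all members of $\mathcal N$. The expected number of missed roots and neighbours is $O(\delta^{-42}/(t\theta^2))=O(\delta)$. Also $\mathbb Ez_i^2\le2\|a_i\|^2$, so a probe reads at most $1+8\gamma\|A\|_F^2/\theta^2=O(\delta^{-31})$ rows in expectation. The expected total number of rows and columns read is therefore $O(\delta^{-74})$.

Thus, except with probability $O(\delta)$, the branch is kept and reaches all of $B(\mathcal S,D)$.

*STEP 3: The graph carries approximate singular vectors.* Let $\bar U,\bar\Sigma,\bar V$ collect the singular triples of $M$ numbered $h+1,\dots,k'$, and put $\Lambda=\bar\Sigma^2$. The matrix $\tilde U=A\bar V\bar\Sigma^{-1}$ satisfies $\|\tilde U-\bar U\|_F=O(\delta^7)$ and $\|\tilde U_{(i)}\|^2\le\|a_i\|^2/\delta$.

Obtain $U'$ from $\bar U$ by zeroing each row with $\|\bar U_{(i)}\|>2\|\tilde U_{(i)}\|$. On such a row, $\|\bar U_{(i)}\|\le2\|\bar U_{(i)}-\tilde U_{(i)}\|$. Hence $\|U'-\bar U\|_F=O(\delta^7)$. Using (4) and Lemma 3,
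$$\|U'_{(i)}\|^2\le\min\Big\{\frac{\mu k}{n_1},\frac{4\|a_i\|^2}\delta\Big\},\qquad\|AA^\top U'-U'\Lambda\|_F=O(\delta^5).\tag{5}$$

If $i$ is not a root, the part of $a_i$ orthogonal to $\mathcal B$ has squared norm at least $(1-k\theta^2)\|a_i\|^2$. That part is a projection of $(M-\widehat M)_{(i)}$. So the non-root rows of $A$ have total squared norm $O(1)$.

Let $S$ have rows $e_i^\top/\sqrt{\pi_i}$ for $i\in\mathcal N$, and put
$$N=SA,\qquad W=SU',\qquad G=NN^\top.$$
The Gram matrix of $[N\ W]$ is an unbiased estimate of that of $[A\ U']$. Its expected squared Frobenius error is at most
$$\sum_{i:\,0<\pi_i<1}\frac{(5\|a_i\|^2/\delta)^2}{\pi_i}\le\frac{25\|A\|_F^2}{\delta^2\gamma}=O(\delta^{10}).$$
Moreover, $\mathbb E\|SZ\|_F^2\le\|Z\|_F^2$ for every fixed $Z$. Markov's inequality now gives
$$\|N^\top N-A^\top A\|_F+\|N^\top W-A^\top U'\|_F+\|W^\top W-I\|_F=O(\delta^5),\tag{6}$$
$$\operatorname{tr}G=O(\delta^{-3}),\qquad\sum_{i\text{ not a root}}G_{ii}=O(1),\qquad\|E\|_F=O(\delta^4),\tag{7}$$
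where
$$E=GW-W\Lambda=N(N^\top W-A^\top U')+S(AA^\top U'-U'\Lambda).$$

Condition on a set $\mathcal N$ satisfying (6) and (7). Give vertex $i$ the weight $\omega_i=m/(n_1\pi_i)$, raised to $1$ if $i$ is a root and this value is smaller. The $\zeta_i$ with $i\in\mathcal N$ are now independent and uniform on $(0,\pi_i)$. Hence the vertices are seeds independently with probabilities $\min\{1,\omega_i\}$. By (5), $\|W_{(i)}\|^2\le\eta\omega_i$.

*STEP 4: Localization near the seeds.* For a function $f$ on the vertices of a weighted graph, define
$$\Gamma_i(f)=\sum_{j\sim i}\omega_j(f_i-f_j)^2.$$
The next lemma is the source of the cubic gain. It is proved in Appendix B.

**Lemma 4.** *Consider a finite graph with positive vertex weights $\omega_i$. Let $\mathcal S$ contain each vertex independently with probability $\min\{1,\omega_i\}$. Let $W$ have at most $k$ columns, with $W^\top W\succeq I/2$ and $\|W_{(i)}\|^2\le\eta\omega_i$, where $\eta\le c_0/\log2k$. For every $D\ge48$ there is a nonnegative function $\chi$, depending on $\mathcal S$, such that:*

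*(a) $\chi$ vanishes outside $B(\mathcal S,D)$, and $\chi=1$ on $B(i,1)$ whenever $\omega_i\ge1$;*

*(b) $\mathbb E\,\Gamma_i(\chi)=O(D^{-3})$ and $\mathbb E\chi_i^2=O(D)$ for every $i$;*

*(c) $\sum_i\chi_i^2W_{(i)}W_{(i)}^\top\succeq I/64$ with probability at least $0.999$.*

Put $Y=\operatorname{diag}(\chi)W$ and $T=Y^\top Y$. We substitute
$$\chi_i\chi_j=\tfrac12(\chi_i^2+\chi_j^2)-\tfrac12(\chi_i-\chi_j)^2$$
into $Y^\top GY$, as in the IMS localization formula (Simon, 1983). Writing $\operatorname{sym}$ for the symmetric part,
$$Y^\top GY=\operatorname{sym}\Big(T\Lambda+\sum_i\chi_i^2W_{(i)}E_{(i)}^\top\Big)-\frac12\sum_{i,j}G_{ij}(\chi_i-\chi_j)^2W_{(i)}W_{(j)}^\top.$$
On the event in (c), it follows that
$$\operatorname{tr}\Lambda-\operatorname{tr}(T^{-1}Y^\top GY)\le64\sum_i\chi_i^2\|W_{(i)}\|\|E_{(i)}\|+32\sum_{i,j}|G_{ij}|\|W_{(i)}\|\|W_{(j)}\|(\chi_i-\chi_j)^2.\tag{8}$$

We bound the expectation of the right side using (7), part (b) and $Dk\le1/\delta$.

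- The first sum has expectation $O(D\sqrt k\,\delta^4)=O(\delta^3)$.
- Distinct non-adjacent vertices have $|G_{ij}|\le\theta\sqrt{G_{ii}G_{jj}}$. By Cauchy–Schwarz, these pairs contribute $O(\theta D\operatorname{tr}G\,\|W\|_F^2)=O(\delta)$.
- For adjacent vertices, use $|G_{ij}|\|W_{(i)}\|\|W_{(j)}\|\le\frac\eta2(G_{ii}\omega_j+G_{jj}\omega_i)$. Their part of the second sum is at most $\eta\sum_iG_{ii}\Gamma_i(\chi)$. Roots have $\Gamma_i(\chi)=0$ by (a), so the expectation is $O(\eta/D^3)=O(\epsilon)$.

By Markov's inequality, the right side of (8) is $O(\epsilon)$.

Let $Q'$ project onto the row space of $Y^\top N$. Its rank is at most $k'-h$. By (a) and Step 2, $Q'\preceq Q$. Since $YY^\dagger N=YY^\dagger NQ'$,
$$\|NQ'\|_F^2\ge\|YY^\dagger N\|_F^2=\operatorname{tr}(T^{-1}Y^\top GY)\ge\operatorname{tr}\Lambda-O(\epsilon).$$
By (6), also $\|AQ'\|_F^2\ge\operatorname{tr}\Lambda-O(\epsilon)$. Lemma 3 and (4) give $\|A\|_F^2\le\|M-M_h\|_F^2+O(\delta^6)$. Therefore
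$$\|M-\widehat M_h-AQ'\|_F^2=\|A\|_F^2-\|AQ'\|_F^2\le\|M-M_{k'}\|_F^2+O(\epsilon).$$
The matrix $\widehat M_h+AQ'$ proves (3).

*STEP 5: Selecting the columns.* By (3), some projector $Q^*\preceq Q$ of rank at most $k$ has $\|M(I-Q^*)\|_F^2\le1+O(\epsilon)$. In particular, $\|F-MQ\|_F=O(\epsilon)$. Let $\widehat Q$ project onto the row space of $F_k$. Then
$$\|M(Q-\widehat Q)\|_F\le\|F-F_k\|_F+O(\epsilon)\le\|F(I-Q^*)\|_F+O(\epsilon)\le\|M(Q-Q^*)\|_F+O(\epsilon).$$
Squaring and adding $\|M(I-Q)\|_F^2$ gives $\|M(I-\widehat Q)\|_F^2\le1+O(\epsilon)$. Applying (2) to the last regression completes the proof. ∎

## 5 Related work on adaptive sampling

### 5.1 Matrices with one incoherent side

The closest work is that of Wang and Singh (2017), whose sampling model and incoherence assumption we use. Krishnamurthy and Singh (2014) showed that passive sampling cannot efficiently complete a matrix with a coherent row space. They gave adaptive algorithms for exact completion and for additive-error approximation. Chen et al. (2015) complete such matrices with a two-phase scheme.

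Balcan and Zhang (2016) obtain matching upper and lower bounds of order $n_2k\mu\log k$ for exact completion in their column-by-column model. Step 3 of Section 4.1 verifies that rate in our model. None of these works gives a lower bound that depends on the number of rounds beyond the distinction between passive and active sampling.

### 5.2 Rounds and products in other models

Canonne and Gur (2017) prove an adaptivity hierarchy for property testing. For general linear measurements of an $n\times n$ matrix, Kacham and Woodruff (2023) show that $(1+1/n)$-approximate Frobenius low-rank approximation with $t$ measurements per round needs $\Omega(\log(n^2/t)/\log\log n)$ rounds. Their queries are more powerful than ours, and their bound on rounds is logarithmic.

The exponent $1/3$ also occurs in the matrix–vector model. There $\widetilde O(k\epsilon^{-1/3})$ products suffice (Bakshi et al., 2022), and a recent preprint gives a matching lower bound for general $k$ (Zhang et al., 2026). A product can depend on every entry of the matrix, and those bounds count products rather than batches, so they do not yield our tradeoff.

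Our chain resembles the tridiagonal quadratics used in lower bounds for first-order methods (Nesterov, 2004). Revealing one hidden object per round is a classical device for parallel lower bounds (Nemirovski, 1994). The sample $\mathcal N$ is the norm-sampling sketch of Frieze et al. (2004). Building a cutoff from chosen edge lengths, as in Appendix B, follows the idea of extremal length (Duffin, 1962).

## 6 Discussion

### 6.1 The rank restriction

Wang and Singh (2017) state their guarantees without a rank restriction, although their analyses of both norm sampling methods pass through rank-$k$ projections. Theorem 2 applies to their selection and reconstruction errors. So does the first term of Theorem 1, whose instances have rank at most $k$.

Our proof of the second term uses the restriction. Without it, an algorithm could make up for the missing end of the chain by keeping a second direction from its beginning. We do not determine the round complexity of the unrestricted error.

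### 6.2 Moderate coherence

Theorem 1 holds for every $\mu\ge16$, and Proposition 1 matches it throughout that range when $r$ is bounded. For growing $r$, we prove tightness only when the additive term in Theorem 2 is dominated. Algorithm 1 runs in polynomial time, but that term makes it impractical. Its purpose is to show that the dependence on $k$, $\epsilon$ and $r$ in the coefficient of $n_2\mu$ is optimal. The exact tradeoff for moderate $\mu$ and large $r$ is not settled here.

## Appendix A. Analysis of the alternating regressions

*Proof of Lemma 3.* Since $S_0M_k$ has rank at most $k$, we have $\|S_0M(I-Q_0)\|_F\le\|S_0R\|_F$. Hence $\|S_0M_k(I-Q_0)\|_F\le2\|S_0R\|_F$, and Lemma 1 gives $\|M(I-Q_0)\|_F=O(\sqrt\tau)$.

The error of each regression result is at most twice the residual of the projector used. It also bounds the residual of the next projector. All these residuals, and $\|M-\widehat M\|_F$, are therefore $O(\sqrt\tau)$.

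Let $\tau=1$, so that $\sigma_{k+1}\le1$. One of the $k+1$ intervals
$$\big[\delta^{-1}(1+1/k)^l,\ \delta^{-1}(1+1/k)^{l+1}\big),\qquad0\le l\le k,$$
contains no singular value. Let $h$ count the singular values above it. Then $\sigma_{h+1}\le e/\delta$. If $h=0$ we are done. Otherwise $\sigma_h\ge1/\delta$ and $\sigma_h\ge(1+1/k)\sigma_{h+1}$. Let $U_*,V_*$ hold the first $h$ left and right singular vectors.

Suppose that regression onto $Q$ gives $F$, and that $P$ projects onto the column space of $F$. Then
$$\begin{aligned}\|(I-P)M_h\|_F=\|(I-P)MV_*\|_F&\le\|MQ-F\|_F+\|M(I-Q)\|_F\|(I-Q)V_*\|_F\\&\le O(\delta^{10})+O(\delta)\|M_h(I-Q)\|_F.\end{aligned}$$
The transposed inequality holds for regressions on the other side. Initially $\|M_h(I-Q_0)\|_F=O(1)$. So the projector $P$ used in the tenth regression satisfies $\|(I-P)M_h\|_F=O(\delta^9)$. Furthermore,
$$\|U_*^\top P(M-M_h)\|_F=\|U_*^\top(I-P)(M-M_h)\|_F\le\sigma_{h+1}\|(I-P)U_*\|_F=O(\delta^9).$$
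It follows that
$$\widehat M=M_h+H+H',\qquad H=(I-U_*U_*^\top)P(M-M_h),\qquad\|H'\|_F=O(\delta^9).$$

We have $U_*^\top H=0$, $HV_*=0$ and $\|H\|\le\sigma_{h+1}$. So $M_h$ is a best rank-$h$ approximation of $M_h+(1+1/k)H$. With $\Delta=\widehat M_h-M_h$, this implies $2(1+1/k)\langle\Delta,H\rangle\le\|\Delta\|_F^2$. The optimality of $\widehat M_h$ for $\widehat M$ gives
$$\|\Delta\|_F^2\le2\langle\Delta,H+H'\rangle\le\frac k{k+1}\|\Delta\|_F^2+2\|\Delta\|_F\|H'\|_F.$$
Hence $\|\Delta\|_F\le2(k+1)\|H'\|_F=O(\delta^8)$. ∎

## Appendix B. Analysis of localization

Write $\omega(B)$ for the total weight of a vertex set $B$. We begin with a deterministic cutoff whose slope is small where the weight is large.

**Lemma 5.** *Let $\mathcal S$ be any vertex set and $\ell\ge2$ an integer. Put $\nu_i=\omega(B(i,2\ell))$ if this ball avoids $\mathcal S$, and $\nu_i=0$ otherwise. There is a function $f$ with values in $[0,1]$ that equals $1$ on $B(\mathcal S,2\ell)$, vanishes outside $B(\mathcal S,3\ell)$, and satisfies $\Gamma_i(f)\le32\nu_i/\ell^3$ for all $i$.*

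*Proof.* Set
$$g_i=\Big(\frac{32\nu_i}{\ell^3\,\omega(B(i,1))}\Big)^{1/2},$$
and give edge $ij$ the length $\min\{g_i,g_j\}$. Let $\mathcal H$ be the complement of $B(\mathcal S,3\ell)$. Define $f$ as the distance to $\mathcal H$ in these lengths, truncated at $1$. Then $f=0$ on $\mathcal H$, and $\Gamma_i(f)\le g_i^2\,\omega(B(i,1))$, as required.

It remains to show that every path from a vertex $x\in\mathcal H$ to $B(\mathcal S,2\ell)$ has length at least $1$. Put $w=\omega(B(x,\ell))$. Each $i\in B(x,\ell)$ satisfies $B(x,\ell)\subseteq B(i,2\ell)\subseteq B(x,3\ell)$, and the last ball avoids $\mathcal S$. Hence $\nu_i\ge w$.

For $0\le t\le\ell-2$, let $s_t$ be the weight of the vertices whose graph distance from $x$ lies between $t-1$ and $t+2$. Then $\sum_ts_t\le4w$. The path leaves $B(x,\ell)$, so for each such $t$ it contains an edge from distance $t$ to distance $t+1$. Both ends $i$ of that edge have $\omega(B(i,1))\le s_t$. By convexity, the length of the path is at least
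$$\sqrt{\frac{32w}{\ell^3}}\sum_{t=0}^{\ell-2}s_t^{-1/2}\ge\sqrt{\frac{32w}{\ell^3}}\cdot\frac{(\ell-1)^{3/2}}{\sqrt{4w}}\ge1.\qquad∎$$

*Proof of Lemma 4.* A region of small weight rarely contains a seed. We compensate by amplifying the cutoff on such a region when it does.

**Construction.** Choose $J\ge0$ with $3\cdot16^{J+1}\le D<3\cdot16^{J+2}$. Put $\kappa=2^{14}$ and $\ell_j=16^{J+1-j}$ for $0\le j\le J$.

The *level* of a vertex $x$ is the least $j\le J$ with $\omega(B(x,\ell_j/2))\ge\kappa^{-j}$. If there is no such $j$, call $x$ *light*. By definition,
$$\omega(B(x,8\ell_j))<\kappa^{1-j}\ \text{ if $x$ has level }j\ge1,\qquad\omega(B(x,8))<\kappa^{-J}\ \text{ if $x$ is light}.\tag{9}$$

Let $f_0$ be the cutoff of Lemma 5 for $\mathcal S$ and $\ell_0$. For $j\ge1$, let $f_j$ be the cutoff with parameter $\ell_j$ for those seeds that lie within distance $\ell_j$ of a level-$j$ vertex. Let $f_*(x)=\omega_x^{-1/2}$ if $x$ is a light seed, and $f_*(x)=0$ otherwise. Define
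$$\chi=\max\Big\{f_*,\ \max_{0\le j\le J}(2\kappa)^{j/2}f_j\Big\}.$$
It vanishes outside $B(\mathcal S,3\ell_0)\subseteq B(\mathcal S,D)$, and
$$\Gamma_i(\chi)\le\Gamma_i(f_*)+\sum_j(2\kappa)^j\Gamma_i(f_j).\tag{10}$$

**Parts (a) and (b).** A set of weight $w$ contains no seed with probability at most $e^{-w}$. Since $we^{-w}\le1$, Lemma 5 gives $\mathbb E\Gamma_i(f_0)\le32\ell_0^{-3}$.

Let $j\ge1$, and suppose that $f_j$ is nonzero somewhere on $B(i,1)$. Then $B(i,3\ell_j+1)$ contains a seed. This ball also lies in $B(x,7\ell_j+2)$ for some $x$ of level $j$, so by (9) its weight is below $\kappa^{1-j}$. The supposed event therefore has probability at most $\kappa^{1-j}$, and it is impossible if $\omega_i\ge1$. Lemma 5 yields
$$(2\kappa)^j\,\mathbb E\Gamma_i(f_j)\le32(2\kappa)^j\ell_j^{-3}\kappa^{2-2j}=32\kappa^2\ell_0^{-3}2^{-j},\qquad(2\kappa)^j\,\mathbb Ef_j(i)^2\le2^j\kappa.$$

Next, $\mathbb Ef_*(x)^2\le1$ for all $x$. The function $f_*$ vanishes on $B(i,1)$ unless that ball contains a light vertex. In that case (9) gives $\omega(B(i,1))<\kappa^{-J}$, so $\omega_i<1$ and $\mathbb E\Gamma_i(f_*)\le2\kappa^{-J}=O(\ell_0^{-3})$.

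Summing in (10) gives $\mathbb E\Gamma_i(\chi)=O(D^{-3})$. Likewise $\mathbb E\chi_i^2=O(2^J)=O(D)$. This proves (b). If $\omega_i\ge1$, then $i$ is a seed, so $f_0=1$ on $B(i,1)$, while all the other functions vanish there. This proves (a).

**Part (c).** Put $\bar\omega_x=\min\{1,\omega_x\}$. For each $j$, choose a maximal set of level-$j$ vertices at pairwise distances greater than $\ell_j$, and call them centres. Assign every vertex within distance $\ell_j$ of a centre to a nearest centre. This gives disjoint *$j$-cells* that cover all level-$j$ vertices.

The cell with centre $x$ contains $B(x,\ell_j/2)$ and lies in $B(x,\ell_j)$. So its $\bar\omega$-weight is at least $\kappa^{-j}$, and by (9) it is below $1$ if $j\ge1$. Split the $0$-cells greedily so that each has $\bar\omega$-weight between $1$ and $3$. A seed anywhere in a $j$-cell forces $f_j=1$ on that cell.

Cells of different levels may overlap, so we introduce independent marks. For each $j$, give vertex $x$ a $j$-mark with probability
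$$\bar\omega_x\big(2^{-j-2}+\tfrac12\mathbf 1\{x\text{ has level }j\}\big).$$
Give each light vertex $x$ a $*$-mark with probability $\omega_x/2$. At each vertex these probabilities sum to at most $\bar\omega_x$. We can therefore couple the marks with $\mathcal S$ so that every marked vertex is a seed.

For a $j$-cell $\mathcal P$, let $\mathcal P'$ be its set of level-$j$ vertices of weight below $1$. Call $\mathcal P$ *marked* if it contains a $j$-mark, and let $p_{\mathcal P}$ be the probability of this event. Since $1-e^{-u}\ge u/4$ for $0\le u\le3$,
$$p_{\mathcal P}\ge\max\big\{(2\kappa)^{-j}/16,\ \omega(\mathcal P')/8\big\}.$$
Treat each light vertex $x$ as a further cell $\mathcal P=\mathcal P'=\{x\}$, which is marked if $x$ has a $*$-mark.

The events that the various cells are marked are independent. On a marked cell, $\chi^2\ge1/(16p_{\mathcal P})$. The sets $\mathcal P'$ partition the vertices of weight below $1$, and $\chi=1$ on all other vertices. Hence
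$$16\sum_x\chi_x^2W_{(x)}W_{(x)}^\top\succeq\Xi:=\sum_{x:\,\omega_x\ge1}W_{(x)}W_{(x)}^\top+\sum_{\mathcal P}\frac{\mathbf 1\{\mathcal P\text{ marked}\}}{p_{\mathcal P}}\sum_{x\in\mathcal P'}W_{(x)}W_{(x)}^\top.$$

We have $\mathbb E\Xi=W^\top W\succeq I/2$. Each random summand has norm at most $\eta\,\omega(\mathcal P')/p_{\mathcal P}\le8\eta$, and the deterministic part can be split into pieces that small. By matrix Chernoff, $\Xi\succeq I/4$ except with probability $ke^{-1/(128\eta)}$. This is at most $0.001$ when $c_0$ is small enough. ∎
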